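# Does the Gaussian limit of the one-dimensional total variation prior follow from the law of large numbers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian recovery of a function on $[0,1]$, vanishing at the endpoints, from finitely many linear measurements with Gaussian noise is studied. Lassas and Siltanen described the effect of grid refinement when the prior is the $p$-variation distribution, $1\le p\le 2$, which for $p=1$ is the total variation prior. Short proofs of both of their main theorems are given, with one normalization constant corrected and one boundary convention made explicit. The discrete prior is written exactly as a rescaled Brownian bridge observed at random times, with an explicit weight. At the critical scaling of the regularization parameter, convergence of the priors, the posteriors and the conditional mean estimates then follows from the law of large numbers. No central or local limit theorem and no tightness argument is used.

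## 1. Introduction

Let a function $u$ on $[0,1]$ with $u(0)=u(1)=0$ be observed through

$$m=Au+\varepsilon, \tag{1.1}$$

where $A$ is a linear map into $\mathbb R^N$ and $\varepsilon$ is Gaussian noise. To estimate $u$, one chooses a grid with $n$ interior points and a prior distribution for the piecewise linear functions on it. Given data $\hat m$, the $p$-variation prior, $1\le p\le2$, leads to the posterior density

$$\pi(u_n\,|\,\hat m)\ \propto\ \exp\Big(-\frac1{2\sigma^2}|Au_n-\hat m|^2-\alpha_n\|u_n'\|_{L^p}^p\Big). \tag{1.2}$$

Its maximizers are the *maximum a posteriori* (MAP) estimates, and its mean is the *conditional mean* (CM) estimate. The case $p=1$ is the total variation (TV) prior.

Lassas and Siltanen [12, Theorems 4.1 and 5.2] found two different natural scalings of $\alpha_n$.

- If $\alpha_n$ is constant, the MAP estimates converge; for $p=1$ this holds along subsequences and for measurements with integrable kernels. For $p<2$, however, the priors diverge.
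- If $\alpha_n=\tilde\alpha(n+1)^{1-p/2}$, the priors, posteriors and CM estimates converge to those of a Brownian bridge. For $p<2$, however, the MAP estimates tend to zero.

The difficult part is the Gaussian limit. The prior is a random walk conditioned on the null event that it returns to zero, and the CM estimate is the integral of an unbounded function. The proof in [12] combines $L^q$ estimates for characteristic functions and their derivatives, the Lindeberg theorem and Skorokhod's representation theorem. One could instead quote a limit theorem for random walk bridges [13, 5] and add a moment bound, but this moves the work into the quoted theorem. The usual proof of such a theorem needs Donsker's theorem, a local limit theorem and a separate argument near the pinned end; see [4] for a recent quantitative version on the lattice.

We replace these tools by one identity. At the critical scaling the prior satisfies

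$$\mathbb E F(u_n)=\frac{\mathbb E\,[R_n^{-1}F(R_nB_n)]}{\mathbb E\,[R_n^{-1}]}. \tag{1.3}$$

Here $R_n^2$ is an average of independent, identically distributed positive variables, and $B_n$ is a polygon whose nodal values are values of a single Brownian bridge $B$ at random times. By the law of large numbers, $R_n$ tends to a constant and $B_n$ tends to $B$. The conditioning contributes only the weight $R_n^{-1}$. When $F$ grows linearly, as it does for the CM estimate, this weight cancels the amplitude $R_n$.

The ingredients have a history. The density proportional to $e^{-|x|^p}$ is a classical example of a Gaussian mixture [1, 16], and this is used in computations with Laplace and TV priors [9, 7]. Conditioning on the mixing variables to obtain a Gaussian scaling limit is the method of Biskup and Spohn [2], who treat infinite-volume gradient fields by homogenization; see also [3]. Deducing an invariance principle from a law of large numbers for a random clock goes back to Skorokhod [15]. The closest constructions we know are the embedding of the unconditioned Laplace walk at Poisson times [14] and the variance-gamma bridge [8]. Passing from priors to posteriors through the quotient form of Bayes' formula is standard [11, 10]. Our contribution is to show that (1.3) and one elementary moment bound give the whole of [12, Theorem 5.2].

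For the MAP estimates we keep the variational approach of [12]. It becomes short once one notes that nodal interpolation never increases the penalty. This removes the need for maximal functions, martingale convergence and smooth approximation in $BV$.

Sections 2 and 3 contain the definitions. Theorem 4.1 below gives [12, Theorem 4.1], and Theorem 5.1 gives [12, Theorem 5.2]. Remarks 4.1 and 5.1 explain the boundary convention and the corrected constant. Section 6 comments on the TV case and on the scope of the results. No result of [12] is used in the proofs.

Throughout, $k=n+1$ and $\|\cdot\|$ is the supremum norm. We write i.d. for *in distribution* and a.s. for *almost surely*.

## 2. The prior and posterior distributions

The setting is that of [12], except that the measurements need not be supported away from the endpoints.

**Definition 2.1 (Spaces and interpolation)** *Put $Y=\{u\in C([0,1]):u(0)=u(1)=0\}$ and $x_j=j/k$ for $0\le j\le k$. The subspace $Y_n\subset Y$ consists of the functions that are affine between consecutive nodes $x_j$. For a function $u$ on $[0,1]$ vanishing at $0$ and $1$, let $T_nu$ be the element of $Y_n$ that agrees with $u$ at the nodes.*

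We have $\|T_nu\|\le\|u\|$, and $T_nu\to u$ at every continuity point of $u$. The convergence is uniform if $u\in Y$.

**Definition 2.2 ($p$-variation distribution)** *Let $1\le p\le2$ and $\alpha_n>0$. A random element $u_n$ of $Y_n$ has the $p$-variation distribution with parameter $\alpha_n$ if its values $y_j=u_n(x_j)$, $1\le j\le n$, have joint density proportional to*

$$\exp\big(-\alpha_n\|u_n'\|_{L^p}^p\big)=\exp\Big(-\alpha_nk^{p-1}\sum_{j=1}^k|y_j-y_{j-1}|^p\Big),\qquad y_0=y_k=0. \tag{2.1}$$

**Definition 2.3 (Posterior expectation)** *Let $A_1,\dots,A_N$ be finite signed Borel measures on $[0,1]$, and set $(Au)_i=\int u\,dA_i$. For $\sigma>0$ and $\hat m\in\mathbb R^N$, the likelihood is*

$$L(u)=\exp\big(-|Au-\hat m|^2/(2\sigma^2)\big).$$

*If $v$ is a random element of $Y$ and $F(v)$ is integrable, put*

$$\widetilde E(F(v)\,|\,\hat m)=\frac{\mathbb E[F(v)L(v)]}{\mathbb E[L(v)]}. \tag{2.2}$$

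The function $L$ is continuous on $Y$, and $0<L\le1$. Let $m=Av+\varepsilon$, where $\varepsilon$ is independent of $v$ and centered Gaussian with covariance $\sigma^2I$. The joint law of $(v,m)$ is then a constant multiple of $L(u)\,P(v\in du)\,d\hat m$. Hence (2.2) is a version of the conditional expectation given $m=\hat m$, and it agrees with any other version for almost every $\hat m$.

The CM estimate is $u_n^{\rm CM}=\widetilde E(u_n\,|\,\hat m)$. Expectations with values in $Y$ are Bochner integrals.

## 3. Discretization invariance

The following notion from [12] asks that the priors on different grids be linear images of one random function.

**Definition 3.1 (Discretization invariance)** *Priors on $Y_n$, given for infinitely many $n$, are discretization invariant if there are a random element $v$ of $Y$ and bounded linear maps $D_n:Y\to Y$ such that*

*(i) $u_n=D_nv$ is distributed according to the prior on $Y_n$;*

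*(ii) $u_n(t)\to v(t)$ i.d. for each $t\in[0,1]$.*

Corollary 5.1 shows that the $p$-variation priors with $p<2$ never have this property.

## 4. Convergence of MAP estimates

For $1<p\le2$, let $X_p=W_0^{1,p}(0,1)$ and $J(u)=\|u'\|_{L^p}^p$. For $p=1$, let $X_1=BV_0(0,1)$ be the space of functions on $[0,1]$ with $u(0)=u(1)=0$ and finite variation

$$J(u)=\sup_{0=t_0<\dots<t_r=1}\ \sum_{i=1}^r|u(t_i)-u(t_{i-1})|.$$

On $Y_n$ this equals $\|u'\|_{L^1}$. Weak-$*$ convergence in $BV$ means convergence in $L^1$ together with convergence of the derivatives, as measures, against every function in $Y$.

In all cases $\|u\|^p\le J(u)$. The MAP estimates are the minimizers over $Y_n$ of $|Au-\hat m|^2+2\sigma^2\alpha_nJ(u)$. They exist by coercivity, and for $p>1$ they are unique by strict convexity. Given $\tilde\alpha>0$, set

$$S(u)=|Au-\hat m|^2+\tilde\alpha J(u),\qquad u\in X_p.$$

**Theorem 4.1** *Let $n\to\infty$ along any sequence of integers, for instance $n=2^\ell-1$, and let $u_n^{\rm MAP}$ be any MAP estimates.*

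*(i) If $\alpha_n=\tilde\alpha/(2\sigma^2)$ and $1<p\le2$, then $u_n^{\rm MAP}$ converges weakly in $W_0^{1,p}(0,1)$ to the unique minimizer of $S$.*

*(ii) If $\alpha_n=\tilde\alpha/(2\sigma^2)$, $p=1$ and each $A_i$ has a density in $L^1(0,1)$, then a subsequence of $u_n^{\rm MAP}$ converges weak-$*$ in $BV$ to a minimizer of $S$ in $BV_0(0,1)$.*

*(iii) If $\alpha_n\to\infty$, then $u_n^{\rm MAP}\to0$ in the norm of $W_0^{1,p}(0,1)$ for $1<p\le2$, and in the norm of $BV$ for $p=1$.*

**Proof.** Write $u_n=u_n^{\rm MAP}$. Comparison with the zero function gives

$$\|u_n\|^p\le J(u_n)\le\frac{|\hat m|^2}{2\sigma^2\alpha_n}, \tag{4.1}$$

which proves (iii).

In cases (i) and (ii), the bound (4.1) yields a subsequence converging at every point to some $\tilde u\in X_p$ with $J(\tilde u)\le\liminf J(u_n)$. For $p>1$, take a weakly convergent subsequence; point evaluations are bounded functionals on $W_0^{1,p}$. For $p=1$, use Helly's selection theorem: a sequence bounded in supremum norm and in variation has a subsequence converging everywhere. The inequality for $J$ then follows by passing to the limit on each partition. In both cases $Au_n\to A\tilde u$ by bounded convergence.

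Now take any $w\in X_p$. We have

$$J(T_nw)\le J(w),\qquad AT_nw\to Aw.$$

The inequality is Jensen's inequality on each grid interval if $p>1$, and follows from the definition of variation if $p=1$. The limit holds by bounded convergence. Indeed, $w$ is continuous if $p>1$, and if $p=1$ its countably many discontinuities form a null set for each $A_i$. Since $u_n$ minimizes $S$ on $Y_n$, along our subsequence

$$S(\tilde u)\le\liminf S(u_n)\le\limsup S(T_nw)\le S(w).$$

Thus $\tilde u$ minimizes $S$.

For $p>1$ the minimizer is unique by strict convexity. The argument applies to every subsequence, so (i) follows. For $p=1$, bounded convergence gives $u_n\to\tilde u$ in $L^1$, so the derivatives converge against $C_c^\infty(0,1)$. They are bounded as measures and $C_c^\infty(0,1)$ is dense in $Y$, which proves (ii). **Q.E.D.**

**Remark 4.1** The boundary values in $BV_0$ are point values, and a jump at an endpoint counts towards $J$. If they were read as limits from inside the interval, (ii) would be false, both here and in [12]. To see this, take $N=1$, $A_1=2\chi_{[1/4,3/4]}$, $\hat m=2$ and $\tilde\alpha=1$. Since $J(u)\ge2\|u\|\ge2|Au|$, we have $S(u)\ge(Au-2)^2+2Au\ge3$. For $n\ge3$ the functions $T_n\chi_{(0,1)}$ attain this bound, and they converge to $\chi_{(0,1)}$.

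## 5. Convergence of the CM estimate

Fix $1\le p\le2$ and $\tilde\alpha>0$. Let $f(x)=c\,e^{-\tilde\alpha|x|^p}$, with $c$ chosen so that $f$ is a probability density. Its variance is

$$s^2=\int_{\mathbb R}x^2f(x)\,dx=\tilde\alpha^{-2/p}\,\frac{\Gamma(3/p)}{\Gamma(1/p)}. \tag{5.1}$$

Write $g_a(x)=(2\pi a)^{-1/2}e^{-x^2/(2a)}$ for the centered Gaussian density of variance $a$.

**Definition 5.1 (Brownian bridge)** *Let $W$ be a standard Brownian motion. Put $B(t)=W(t)-tW(1)$ and $u_B=sB$, so that $\mathbb E[u_B(t_1)u_B(t_2)]=s^2t_1(1-t_2)$ for $0\le t_1\le t_2\le1$.*

We use three standard facts about $B$. Its paths lie in $Y$. It satisfies $\mathbb E\|B\|^2<\infty$. Finally, for $r>0$ and $0=\tau_0<\dots<\tau_k=1$, the vector $(rB(\tau_j))_{j=1}^n$ has density

$$\sqrt{2\pi}\,r\,\prod_{j=1}^k g_{r^2(\tau_j-\tau_{j-1})}(y_j-y_{j-1}),\qquad y_0=y_k=0. \tag{5.2}$$

This is the product of the transition densities of $rW$, divided by the density $g_{r^2}(0)$ of $rW(1)$ at zero.

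**Theorem 5.1** *Let $1\le p\le2$, $\tilde\alpha>0$ and $q\in\mathbb R$. Let $u_n$ have the $p$-variation distribution with parameter $\alpha_n=\tilde\alpha(n+1)^q$.*

*(i) If $q=1-p/2$, then $u_n\to u_B$ i.d. in $Y$, and in particular $u_n(t)\to u_B(t)$ i.d. for each $t$. For every $\hat m\in\mathbb R^N$, $t\in[0,1]$ and $\lambda\in\mathbb R$,*

$$\widetilde E\big(\chi_{(-\infty,\lambda]}(u_n(t))\,\big|\,\hat m\big)\to\widetilde E\big(\chi_{(-\infty,\lambda]}(u_B(t))\,\big|\,\hat m\big), \tag{5.3}$$

$$\big\|u_n^{\rm CM}-\widetilde E(u_B\,|\,\hat m)\big\|\to0. \tag{5.4}$$

*(ii) If $q>1-p/2$, then $\mathbb E\|u_n\|\to0$.*

*(iii) If $q<1-p/2$ and $0<t<1$, then $|u_n(t)|\to\infty$ in probability. In particular, $u_n(t)$ does not converge i.d.*

**Corollary 5.1** *If $1\le p<2$, the $p$-variation priors are not discretization invariant for any choice of parameters $\alpha_n>0$.*

Both statements are proved in section 5.2.

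**Remark 5.1** In place of (5.1), formula (5.6) of [12] has $\int x^2e^{-|x|^p}dx$, which omits the normalization of the density and the dependence on $\tilde\alpha$. The correction is visible already for $p=2$ and $q=0$, where $u_n$ has exactly the law of $(2\tilde\alpha)^{-1/2}T_nB$. The endpoints are necessarily excluded in (iii), because $u_n(0)=u_n(1)=0$. In other respects Theorem 5.1 is stronger than [12, Theorem 5.2], which concerns a fixed $t$ and almost every $\hat m$.

### 5.1. Convergence of prior distributions

Let $w_n$ have the $p$-variation distribution with the critical parameter $\tilde\alpha k^{1-p/2}$. By (2.1), its nodal values have density proportional to

$$\prod_{j=1}^kf\big(\sqrt k\,(y_j-y_{j-1})\big). \tag{5.5}$$

**Theorem 5.2** *Let $F$ be a Borel map from $Y$ into $\mathbb R$ or into $Y$. Assume that $F$ is a.s. continuous at $u_B$ and that $\|F(u)\|\le C(1+\|u\|)$ for all $u\in Y$. Then $\mathbb EF(w_n)\to\mathbb EF(u_B)$.*

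We first recall the mixture representation of $f$ [1, 16].

**Lemma 5.1** *There is a random variable $V>0$ such that $f(x)=\mathbb E\,g_V(x)$ for all $x$. It satisfies $\mathbb EV=s^2$ and $\mathbb EV^{-1/2}<\infty$.*

**Proof.** For $0<\gamma\le1$, the function $z\mapsto e^{-\tilde\alpha z^\gamma}$, $z\ge0$, is the Laplace transform of a probability measure on $(0,\infty)$. This measure is a one-sided stable law if $\gamma<1$ [6, section XIII.6] and a point mass if $\gamma=1$. Taking $\gamma=p/2$ and $z=x^2$ gives $f(x)=\int g_a(x)\,\mu(da)$ for a positive measure $\mu$ on $(0,\infty)$. Integration against $1$ and $x^2$ shows that $\mu$ has mass $1$ and mean $s^2$. Setting $x=0$ gives $\int a^{-1/2}\mu(da)=\sqrt{2\pi}f(0)$. Let $V$ have law $\mu$. **Q.E.D.**

**Proof.** (Theorem 5.2) Let $V_1,V_2,\dots$ be independent copies of $V$, independent of $B$. Define

$$R_n^2=\frac{V_1+\dots+V_k}{k},\qquad \tau_j=\frac{V_1+\dots+V_j}{V_1+\dots+V_k}\quad(0\le j\le k),$$

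and let $B_n\in Y_n$ have the nodal values $B_n(x_j)=B(\tau_j)$.

**The identity.** Condition on the $V_j$. Since $R_n^2(\tau_j-\tau_{j-1})=V_j/k$, formula (5.2) shows that the nodal values of $R_nB_n$ have conditional density

$$\sqrt{2\pi}\,R_n\prod_{j=1}^kg_{V_j/k}(y_j-y_{j-1}).$$

Divide by $R_n$ and take the expectation over the $V_j$. The remaining factors are independent, and $\mathbb E\,g_{V/k}(x)=\sqrt k\,f(\sqrt k\,x)$, so the result is a constant multiple of (5.5). Thus $\mathbb E[R_n^{-1}F(R_nB_n)]=c_n\,\mathbb EF(w_n)$, where $0<c_n<\infty$ does not depend on $F$. Taking $F=1$ identifies $c_n$, and so

$$\mathbb EF(w_n)=\frac{\mathbb E[R_n^{-1}F(R_nB_n)]}{\mathbb E[R_n^{-1}]}. \tag{5.6}$$

**Almost sure convergence.** By the strong law of large numbers, $V_1+\dots+V_j=js^2+o(j)$ a.s. The largest of the errors with $j\le k$ is therefore $o(k)$. Hence $R_n\to s$ and $\max_j|\tau_j-x_j|\to0$ a.s. Uniform continuity of $B$ gives

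$$\|B_n-B\|\le\max_j|B(\tau_j)-B(x_j)|+\|T_nB-B\|\to0\quad\text{a.s.}$$

Consequently $R_n^{-1}F(R_nB_n)\to s^{-1}F(u_B)$ a.s.

**Convergence of expectations.** Since $\|B_n\|\le\|B\|$,

$$\|R_n^{-1}F(R_nB_n)\|\le C\,(R_n^{-1}+\|B\|).$$

The arithmetic–geometric mean inequality, independence and Jensen's inequality (recall that $k\ge2$) give

$$\mathbb ER_n^{-2}\le\mathbb E\prod_{j=1}^kV_j^{-1/k}=\big(\mathbb EV^{-1/k}\big)^k\le\big(\mathbb EV^{-1/2}\big)^2<\infty.$$

Both integrands on the right of (5.6) are thus bounded in $L^2$ and converge a.s., so they converge in $L^1$. The numerator tends to $s^{-1}\mathbb EF(u_B)$ and the denominator to $s^{-1}$. **Q.E.D.**

### 5.2. Convergence of posterior distributions

**Proof.** (Theorem 5.1) In case (i), $u_n$ has the law of $w_n$. Theorem 5.2 for bounded continuous $F$ is convergence i.d. in $Y$. Next apply the same theorem to the three maps

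$$L(u),\qquad \chi_{(-\infty,\lambda]}(u(t))\,L(u),\qquad u\,L(u).$$

All three satisfy the growth condition, and the first and third are continuous. The second is continuous if $t\in\{0,1\}$. If $0<t<1$, it is a.s. continuous at $u_B$ because $P(u_B(t)=\lambda)=0$. Since $\mathbb EL(u_B)>0$, taking quotients in (2.2) gives (5.3) and (5.4).

For an arbitrary parameter $\alpha_n>0$, rescaling in (2.1) shows that

$$u_n\ \text{has the law of}\ \rho_nw_n,\qquad \rho_n=\big(\tilde\alpha k^{1-p/2}/\alpha_n\big)^{1/p}. \tag{5.7}$$

In case (ii), $\rho_n\to0$, while $\mathbb E\|w_n\|\to\mathbb E\|u_B\|<\infty$ by Theorem 5.2. Hence $\mathbb E\|u_n\|\to0$. In case (iii), $\rho_n\to\infty$, so for all $M,\delta>0$,

$$\limsup_{n\to\infty}P(|u_n(t)|\le M)\le\lim_{n\to\infty}P(|w_n(t)|\le\delta)=P(|u_B(t)|\le\delta).$$

The right side tends to zero with $\delta$, because $0<t<1$. **Q.E.D.**

**Proof.** (Corollary 5.1) Suppose that $v$ and $D_n$ are as in Definition 3.1. Pass to a subsequence along which $\rho_n$ in (5.7) has a limit $\rho\in[0,\infty]$. The argument for (iii) excludes $\rho=\infty$. Hence $v(t)$ has the law of $\rho\,u_B(t)$ for each $t$, and so $\sup_t\mathbb E\,e^{\delta v(t)^2}<\infty$ for some $\delta>0$.

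Fix $n$. By the Riesz representation theorem, there are $K>0$ and a probability measure $\nu$ on $[0,1]$ such that $|u_n(x_1)|=|(D_nv)(x_1)|\le K\int|v|\,d\nu$. Jensen's inequality gives

$$\mathbb E\exp\big(\delta K^{-2}u_n(x_1)^2\big)\le\int\mathbb E\,e^{\delta v(t)^2}\,\nu(dt)<\infty.$$

But for the density (2.1) with $p<2$ the left side is infinite, since the integral over $y_1$ already diverges. This is a contradiction. **Q.E.D.**

## 6. Discussion

For the TV prior, identity (5.6) is fully explicit. When $p=1$, one can take $V$ exponential with mean $2/\tilde\alpha^2$, because $f$ and $\mathbb E\,g_V$ then both have Fourier transform $(1+\xi^2/\tilde\alpha^2)^{-1}$. The times $\tau_1,\dots,\tau_n$ are distributed as the order statistics $U_{(1)}<\dots<U_{(n)}$ of $n$ independent uniform points in $[0,1]$. They are independent of the gamma variable $V_1+\dots+V_k$, and the weight $R_n^{-1}$ only lowers the shape parameter of that variable by $1/2$. With (5.7), we obtain for every $n$ and every $\alpha_n>0$

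$$\big(u_n(x_j)\big)_{j=1}^n\ \overset{d}{=}\ \frac{\sqrt{2G}}{\alpha_n}\,\big(B(U_{(j)})\big)_{j=1}^n.$$

Here $G$ has the gamma distribution with shape $n+\frac12$ and unit scale, and $G$, $B$ and the uniform points are independent. Thus on every grid a TV sample is a rescaled Brownian bridge read at random points. The critical scaling $\alpha_n=\tilde\alpha\sqrt{n+1}$ reflects the fact that $G$ is close to $n$.

Two limits of scope should be noted. First, the method uses the Gaussian mixture structure. It covers the full range $1\le p\le2$ of [12], but it does not replace the limit theorems for bridges with general increments. Second, the introduction and the numerical section of [12] also describe the TV conditional means as divergent when $\alpha_n$ is constant. That assertion is not part of either theorem there, and we do not claim it. It does not follow from divergence of the priors: for $\hat m=0$, every CM estimate is zero by symmetry.
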